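# A Short Proof of the Factor Two for Adaptive Group Testing on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—At most $d$ of the $n$ vertices of a graph are defective, and a test reports whether a chosen connected set of vertices contains a defective one. Karbasi and Zadimoghaddam showed that, when $n$ is sufficiently large compared with $d$, an efficient adaptive algorithm finds all defectives with at most $2+\epsilon$ times the optimal worst-case number of tests. We give a shorter proof, using a single loop and a count taken at its last round. No recursion or auxiliary graph is needed. The proof recovers their explicit upper and lower bounds, and gives the factor $2+\epsilon$ as soon as $n\ge 2^{1/\epsilon}d$. A short further calculation gives the factor $2$, with no $\epsilon$, for every graph and all $1\le d\le n$.**

## I. Introduction

Group testing, which goes back to Dorfman [1], looks for a few defective items in a large population by examining many items at once. In the graph-constrained version the items are the vertices of a graph $G$, and only connected sets can be examined. For instance, a probe sent through a network visits a connected set of routers, and it is lost if any of them has failed. An adaptive strategy chooses each probe after learning the fate of the earlier ones.

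Karbasi and Zadimoghaddam [2] proved that an efficient adaptive strategy comes within a factor $2+\epsilon$ of the optimum when the number $n$ of vertices is sufficiently large compared with the bound $d$ on the number of defectives. Their algorithm consists of two recursive procedures. The inner one finds a single defective by halving, and builds a new graph after each negative answer. The outer one deletes that defective and recurses on the positive components. Its cost is bounded by counting the leaves and internal nodes of the recursion tree.

We prove their theorem with a plainer algorithm. Each round grows one connected pool and tests it. If the pool is positive, ordinary binary search along the order of growth finds a defective. The analysis looks only at the set $S$ of defectives known when the last round begins. The rounds that find a defective or clear a whole component number at most $|S|$ plus the number of components of $G-S$. Every correct strategy needs that many tests when the defective set is $S$. The remaining tests are paid for by the information theoretic bound.

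This gives the following results, for every graph $G$.

- A self-contained proof of the $(2+\epsilon)$-approximation, valid whenever $n\ge 2^{1/\epsilon}d$, together with the explicit bounds of [2] (Theorem IV.4).
- A $2$-approximation for all $1\le d\le n$ (Theorem IV.5). This refinement is not needed for the first result.

Section II reviews earlier work and identifies the ideas we borrow. Section III fixes the model, and Section IV contains the proofs.

## II. Related Work

Non-adaptive testing under graph constraints was introduced by Harvey et al. [3], and developed by Cheraghchi et al. [4] and by Spang and Wootters [5]. Sihag, Tajer and Mitra [6] study two-stage designs whose cost depends on the mixing time of the graph.

The closest work is [2], which contains the only earlier proof of the adaptive approximation theorem that we know. In the notation of Definition IV.1, it gives the upper bound
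$$CC(G,d-1)+d(\log n+1)$$
and the lower bound
$$\max\{CC(G,d-1)-1,\ d\log(n/d)\}.$$
Their quotient is at most $2+o(1)$ when $\log d=o(\log n)$, but can be close to $3$ when $d=\sqrt n$. We keep two ideas from [2]: growing a connected set in order to split the candidates, and using the components left by known defectives in both bounds. That paper also has a separate result on multi-stage testing of random defective sets, which we do not treat.

The other ingredients are classical. Binary splitting goes back to Sobel and Groll [7]. Testing $2^k\approx n/d$ items at a time, and searching the block when it is positive, is the idea of Hwang's algorithm [8]. Related run-length probing schemes were used for random link failures by Wen, Chan and Zheng [9]. Our lower bound is an instance of the sensitivity argument for decision trees (see [10]). What we add is the observation that this argument and the count at the last round produce the same quantity, so that one bounds the other with no loss.

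## III. Setting and Notation

Let $G=(V,E)$ be a graph on $n$ vertices, not necessarily connected, and let $1\le d\le n$. An unknown set $\mathcal D\subseteq V$ with $|\mathcal D|\le d$ is defective. A test $T\subseteq V$ is *admissible* if it induces a connected subgraph. It is *positive* if it meets $\mathcal D$, and *negative* otherwise. We identify a component with its vertex set. Logarithms are to base $2$.

A *strategy* knows $G$ and $d$, chooses admissible tests deterministically and adaptively, and must always output $\mathcal D$. Let $\mathrm{OPT}$ be the least worst-case number of tests of any strategy. Different defective sets must produce different sequences of answers, so
$$\mathrm{OPT}\ \ge\ \log\sum_{i=0}^{d}\binom ni\ >\ \log\binom nd\ \ge\ d\log\frac nd. \tag{1}$$

## IV. Main Results

We begin with the lower bound, and then present the algorithm.

**Definition IV.1.** *For $S\subseteq V$, let $c(G-S)$ be the number of components that remain when $S$ is deleted from $G$. As in [2], put $CC(G,l)=\max_{|S|\le l}c(G-S)$.*

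**Lemma IV.2.** *If $S\subseteq V$ and $|S|<d$, then $\mathrm{OPT}\ge |S|+c(G-S)$.*

*Proof:* Run an optimal strategy with $\mathcal D=S$. Changing the status of any one vertex $v$ gives another set of size at most $d$, so it must change the answer to some test $T_v$ of this run. If $v\in S$, then $T_v\cap S=\{v\}$. If $v\notin S$, then $T_v$ contains $v$ and misses $S$, so it lies in the component of $v$ in $G-S$. Hence the tests $T_v$ are distinct as $v$ ranges over $S$ and one vertex from each component. ∎

### A. Adaptive Algorithm

Algorithm 1 maintains a set $F$ of defectives already found and a set $U$ of unresolved vertices. Vertices in neither set are known to be good, and may be reused to keep a pool connected. One pass through the loop is a *round*.

---

**Algorithm 1** BlockFinder

**Input:** $G$, $d$, and an integer $k\ge0$.

1. Set $F\leftarrow\emptyset$ and $U\leftarrow V$.
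2. **While** $|F|<d$ and $U\neq\emptyset$:
   - Choose $u\in U$, and let $H$ be its component in $G-F$.
   - Starting from $T=\{u\}$, add vertices of $H$ one at a time, keeping $T$ connected, until $|T\cap U|=2^k$ or $T=H$. Test $T$.
   - **If** $T$ is negative, set $U\leftarrow U\setminus T$.
   - **Otherwise** let $u_1,\dots,u_t$ be the vertices of $T\cap U$ in order of arrival, and let $T_i$ be the pool as it stood just after $u_i$ arrived. Find by binary search the least $i$ with $T_i$ positive, and move $u_i$ from $U$ to $F$.
3. Return $F$.

---

Every tested set is connected by construction. Each round shrinks $U$, so the algorithm stops and runs in polynomial time.

**Lemma IV.3.** *Algorithm 1 returns $\mathcal D$. Let $S$ be the value of $F$ at the start of the last round, and put $s=|S|+1$. Then $s\le d$, and the number of tests is at most*
$$|S|+c(G-S)+sk+\frac{n-s}{2^k}. \tag{2}$$

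*Proof:* We check that $F\subseteq\mathcal D\subseteq F\cup U$ is preserved. This is clear in a negative round. In a positive round $T$ misses $F$, so all its defectives are among $u_1,\dots,u_t$. Thus $T_t$ is positive, and the least positive $T_i$ has $u_i$ defective. Since $t\le2^k$, the search takes at most $k$ tests. Either stopping condition now gives $F=\mathcal D$.

The loop condition gives $s\le d$. There are at most $s$ binary searches, costing at most $sk$ tests in all. Apart from these, each round makes one test. The rounds before the last are of three kinds.

1. *Positive rounds.* There are exactly $|S|$ of them.
2. *Negative rounds with $T=H$.* After such a round $H$ misses $U$, so it remains a component of $G-F$ and is never chosen again. These rounds and the last round therefore use distinct components of $G-S$. Together they number at most $c(G-S)$.
3. *Other negative rounds.* Each removes $2^k$ vertices from $U$. None of these vertices is in $S$ or is the starting vertex of the last round, so there are at most $(n-s)/2^k$ such rounds.

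Adding the counts gives (2). ∎

The approximation theorem follows by comparing the two lemmas.

**Theorem IV.4.** *For every graph $G$ and $1\le d<n$, Algorithm 1 with $k=\lfloor\log(n/d)\rfloor$ finds $\mathcal D$ in at most*
$$\mathrm{OPT}+d\log\frac nd+d\ \le\ \Big(2+\frac1{\log(n/d)}\Big)\mathrm{OPT}$$
*tests. In particular, for every $\epsilon>0$ it is a $(2+\epsilon)$-approximation whenever $n\ge2^{1/\epsilon}d$.*

*Proof:* By Lemma IV.2, the first two terms of (2) total at most $\mathrm{OPT}$. Put $x=n/(d2^k)\in[1,2)$, so that $x\le1+\log x$ by concavity. The last two terms of (2) total at most
$$dk+\frac n{2^k}=d(k+x)\le d\log\frac{2n}d. \tag{3}$$
Finally, $d\log(n/d)\le\mathrm{OPT}$ by (1). ∎

Both explicit bounds of [2] follow as well. Lemma IV.2 and (1) give
$$\mathrm{OPT}\ge\max\{CC(G,d-1),\ d\log(n/d)\}.$$
By (2) and (3), and because $d-1\le d\log d$, the number of tests is at most
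$$CC(G,d-1)+d\log\frac nd+2d-1\ \le\ CC(G,d-1)+d(\log n+1).$$

The two examples of [2] illustrate the two sources of cost. On a star with $d\ge2$, Lemma IV.2 applied to the center gives $\mathrm{OPT}\ge n$, so individual testing is optimal. On a path $CC(G,d-1)\le d$, so the algorithm exceeds $d\log(n/d)$ by fewer than $3d$ tests.

### B. Removing the $\epsilon$

Theorem IV.4 uses only the crude estimate $\binom nd\ge(n/d)^d$. A better estimate absorbs the additive term $d$.

**Theorem IV.5.** *Let $G$ be any graph and let $1\le d\le n$. If $n<3d$, test each vertex alone. Otherwise run Algorithm 1 with $k=\lfloor\log((n-d)/d)\rfloor$. This strategy finds $\mathcal D$ in at most $2\,\mathrm{OPT}$ tests.*

*Proof:* If $n<3d$, partition $V$ into $d$ groups of sizes $a_i\in\{1,2,3\}$. Choosing at most one vertex from each group gives $\prod_i(1+a_i)\ge\prod_i2^{a_i/2}=2^{n/2}$ possible defective sets. Hence $n\le2\,\mathrm{OPT}$ by (1).

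If $n\ge3d$, put $m=n-d$. Now $k\ge1$, so $sk+(n-s)/2^k$ increases with $s$ and is at most $dk+m/2^k$. By Lemmas IV.2 and IV.3, and (3) with $m$ in place of $n$, the number of tests is at most
$$\mathrm{OPT}+d\log(2m/d).$$
The inequality of arithmetic and geometric means gives $(d-1)!\le(d/2)^{d-1}$, which also holds for $d=1$. Thus $d!\le2(d/2)^d$, and (1) yields
$$2^{\mathrm{OPT}}>\binom nd\ge\frac{m^d}{d!}\ge\frac12\Big(\frac{2m}d\Big)^d.$$
So $d\log(2m/d)<\mathrm{OPT}+1$. The number of tests is therefore an integer smaller than $2\,\mathrm{OPT}+1$. ∎

## V. Conclusion

The cost of Algorithm 1 has two parts. One is no larger than the cost of confirming a particular defective set with connected tests, and the other is covered by the information theoretic bound. This accounts for the factor two. The argument leaves open whether a polynomial-time strategy can achieve a smaller constant on all graphs.
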